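# A (16/9 + ε)-Approximation for the Maximum Duo-Preservation String Mapping Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the MAX DUO-PRESERVATION STRING MAPPING problem (MPSM), the maximization counterpart of MIN COMMON STRING PARTITION. A 4-approximation was given in [Boria et al., WABI 2014], and the best published ratio we know of is $2+\varepsilon$ [Dudek et al., CPM 2017]. We prove that, for every fixed $\varepsilon>0$, MPSM is approximable within ratio $16/9+\varepsilon$ in deterministic polynomial time. There is no restriction on the alphabet or on the number of occurrences of a letter. The algorithm is a local search with exchanges of logarithmic size, in which a common substring with $t$ duos has weight $2t-1$. The same ratio holds for the more general MAX CONSECUTIVE BIPARTITE MATCHING problem.

**Keywords:** Polynomial approximation, Max Duo-Preservation String Mapping, Min Common String Partition, Local search, Color coding.

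## 1 Introduction

Two genomes, or two versions of a file, often consist of the same material arranged in a different order. Their similarity can then be measured by the number of parts into which one must be cut in order to assemble the other. Given a string $A$ and a permutation $B$ of it, MIN COMMON STRING PARTITION (MCSP) asks for the least such number. This problem is APX-hard [12], and it is approximable within $O(\log n\log^* n)$ on strings of length $n$ [9].

A *duo* is a pair of consecutive letters, and a partition into $j$ parts leaves $n-j$ duos uncut. Chen et al. [8] proposed to maximize this number, which defines MAX DUO-PRESERVATION STRING MAPPING (MPSM). They obtained ratio $k^2$ for $k$-MPSM, the version where each letter occurs at most $k$ times in each string. Boria, Kurpisz, Leppänen and Mastrolilli [6] proved that 2-MPSM is APX-hard. They also gave a 4-approximation for the general problem, and ratios $8/5+\varepsilon$ and $3+\varepsilon$ for $k=2$ and $k=3$.

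The general ratio was later lowered to $7/2$ [4], $3.25$ [7], $2.917$ [18], and to $2+\varepsilon$ by Dudek, Gawrychowski and Ostropolski-Nalewaja [11]. The last algorithm takes long common substrings greedily, then applies exchanges of constant size to what remains. Better ratios are known in special cases: 2-MPSM is approximable within $1.4+\varepsilon$ [17], and there is an approximation scheme for alphabets of constant size [5].

We obtain ratio $16/9+\varepsilon$ for the general problem, and hence for $k$-MPSM with any $k$. The running time is polynomial for every fixed $\varepsilon>0$, with an exponent that depends on $\varepsilon$.

Several of our tools come from work on set packing and independent sets. Local search with modified weights was used by Berman [2]. Exchanges of logarithmic size go back to [3,13], and Cygan [10] and Sviridenko and Ward [15] showed how to find them by color coding [1]. Our Lemmas 1 and 4 adapt arguments of [10]. The recursion of Subsection 3.2, the inequality it yields, and the level-set argument of Lemma 2 appear, for indivisible sets, in the work of Wang, Yu and Yu [16] on weighted 3-set packing.

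The ratios known for set packing do not give our result, since a common substring with $t$ duos occupies $2t+2$ positions and $t$ is unbounded. We therefore extend the recursion to exchanges that use only parts of the optimal substrings. We then use logarithmic exchanges to limit how often the resulting inequalities are tight. The ratio itself comes from a charging scheme that exploits the order of the letters.

Section 2 describes the algorithm and bounds its running time. Section 3 establishes the properties of its local optima, and Section 4 derives the approximation ratio from them.

## 2 An Algorithm for MAX DUO-PRESERVATION STRING MAPPING

### 2.1 Preliminaries

Let $A$ and $B$ have length $n\ge2$. A bijection $\pi$ of $\{1,\dots,n\}$ is a *proper mapping* if $A[i]=B[\pi(i)]$ for all $i$. It *preserves* the duo at positions $i,i+1$ of $A$ if $\pi(i+1)=\pi(i)+1$.

**Definition 1.** MAX DUO-PRESERVATION STRING MAPPING *(MPSM):*

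- ***Instance:*** *a string $A$ and a permutation $B$ of $A$.*
- ***Solution:*** *a proper mapping $\pi$.*
- ***Objective:*** *maximizing the number of preserved duos. The optimum is denoted by* OPT.

A *block of size* $t\ge1$ is a pair of intervals $[i,i+t]$ in $A$ and $[j,j+t]$ in $B$ that spell the same word. These intervals are its two *sides*. A block $b$ of size $|b|=t$ has $t$ duos, and any run of consecutive duos of $b$ forms a block again. Two blocks *meet* if they share a position in $A$ or in $B$. A *packing* is a set of blocks no two of which meet. We put

$$f(b)=|b|,\qquad w(b)=2|b|-1 .$$

Numerical functions such as these are extended to sets and multisets by summation.

*Remark 1.* A packing $S$ extends to a proper mapping that preserves at least $f(S)$ duos, because the unused letters of $A$ and of $B$ form the same multiset. Conversely, let $L\ge1$, take the maximal runs of duos preserved by an optimal mapping, and discard every $(L+1)$th duo of each run. This gives a packing $O$ of blocks of size at most $L$ with $\mathrm{OPT}\le(1+1/L)f(O)$.

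### 2.2 A (16/9 + ε)-Approximation Algorithm for MPSM

**Proposition 1.** *For every fixed $\varepsilon>0$, MPSM is approximable within ratio $16/9+\varepsilon$ in deterministic polynomial time.*

Let $L=\lceil 8/\varepsilon\rceil$. From now on all blocks have size at most $L$. Let $D$ be a sufficiently large integer that depends only on $L$.

Given a current packing $S$ and another packing $Y$, let $N(Y)$ be the set of blocks of $S$ that meet a block of $Y$. We call $Y$ *improving* if $w(Y)>w(N(Y))$. We call it *narrow* if it has at most $D\lceil\log_2 n\rceil$ blocks and these can be ordered as $y_1,\dots,y_r$ so that each set

$$Q_i=N(\{y_1,\dots,y_i\})\cap N(\{y_i,\dots,y_r\})$$

has at most $D$ elements. The algorithm is the following.

1. Start with $S=\emptyset$.
2. While there is a narrow improving packing $Y$, replace $S$ by $(S\setminus N(Y'))\cup Y'$, where $Y'$ is the improving packing found by Lemma 1. The loop ends when the procedure of that lemma finds none.
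3. Return a proper mapping that extends $S$.

**Lemma 1.** *In polynomial time, one can either find an improving packing or establish that no narrow improving packing exists.*

*Proof.* A narrow packing occupies at most $K=\min\{2n,(2L+2)D\lceil\log_2n\rceil\}$ of the $2n$ positions. By [14], one can construct in time $2^{O(K)}n^{O(1)}$ a family of colorings of the positions with $K$ colors, such that every set of at most $K$ positions is colored injectively by one of them.

For each coloring, build a digraph on the pairs $(C,Q)$, where $C$ is a set of colors and $Q\subseteq S$ has at most $D$ elements. Let $y$ be a block whose set of colors $C_y$ is disjoint from $C$, and let $Q'\supseteq N(\{y\})$. Add an arc from $(C,Q)$ to $(C\cup C_y,Q')$ of length $w(y)-w(Q'\setminus Q)$. This digraph is acyclic and has polynomial size, so we can compute a longest path from $(\emptyset,\emptyset)$.

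The blocks along any such path form a packing $Y$, and the weight of each block of $N(Y)$ is subtracted at least once. A path of positive length therefore gives an improving packing.

Conversely, let $Y$ be narrow, improving and injectively colored. The sets $Q_i$ define a path. Each block of $N(Y)$ belongs to $Q_i$ for an interval of indices $i$, so this path has length $w(Y)-w(N(Y))>0$. □

Each iteration increases the integer $w(S)\le2n$, so the algorithm runs in polynomial time. It remains to prove the ratio.

## 3 Structure of Local Optima

Let $S$ be a packing that admits no narrow improving packing, and let $O$ be as in Remark 1. In this section the constants hidden in $O(\cdot)$ depend only on $L$, and not on $D$. A block meets at most $2L+2$ blocks of $S$. Hence, for $D$ large enough, the packings of $O(1)$ blocks that occur below are narrow.

Let $\Gamma$ be the graph on $O$ in which two blocks are adjacent when some block of $S$ meets both. Its maximum degree is at most $(2L+2)^2$.

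### 3.1 Pieces and Exchanges

A *piece* $p$ is a nonempty intersection of a side of a block $a(p)\in S$ with a side of a block $o(p)\in O$, in the same string. It *touches* a duo of $o(p)$ if it contains one of the two positions of that duo in this string. Every duo of $O$ is touched by some piece, since otherwise it would be an improving packing by itself.

Let $X$ be a set of duos of a block $o\in O$. Its maximal runs form a packing. The weight $\varphi(X)$ of this packing equals $|X|$ plus the number of pairs of consecutive duos in $X$.

For a set $R$ of pieces of $o$, let $X(R)$ be the set of duos of $o$ touched by no piece outside $R$, and let $F(R)=\varphi(X(R))$. Then $F(R)$ is a sum of indicators $[T\subseteq R]$, with one nonempty set $T$ of pieces for each duo of $o$ and one for each pair of consecutive duos. In particular $F(\emptyset)=0$, and

$$F(R\cup R')+F(R\cap R')\ge F(R)+F(R'). \tag{1}$$

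An *exchange* consists of a finite multiset $\mathcal A$ of blocks of $S$ and a finite multiset $\mathcal R$, each member of which is a set of pieces of a single block of $O$. These blocks of $O$ form its *support*. Its *value* is $\sum_{R\in\mathcal R}F(R)-w(\mathcal A)$.

The *overload* of a piece $p$ is the number of members of $\mathcal R$ containing $p$, minus the multiplicity of $a(p)$ in $\mathcal A$. An exchange is *valid* if no overload is positive. When exchanges are added, their values and overloads add up.

**Lemma 2.** *If a valid exchange has positive value, then there is an improving packing made of sub-blocks of the blocks of its support.*

*Proof.* For $j\ge1$, let $S_j$ be the set of blocks of multiplicity at least $j$ in $\mathcal A$. For $o$ in the support, let $R_j(o)$ be the set of pieces $p$ of $o$ with $a(p)\in S_j$. The maximal runs of the sets $X(R_j(o))$ form a packing $Y_j$ with $N(Y_j)\subseteq S_j$.

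Let $T$ be a nonempty set of pieces of $o$. By validity, the number of members of $\mathcal R$ containing $T$ is at most the least multiplicity of a block $a(p)$ with $p\in T$. This least multiplicity is the number of indices $j$ with $T\subseteq R_j(o)$. Summing over the indicators that make up $F$ gives $\sum_{R\in\mathcal R}F(R)\le\sum_jw(Y_j)$. Since $w(\mathcal A)=\sum_jw(S_j)$, some $j$ satisfies $w(Y_j)>w(S_j)$. □

### 3.2 Gains and Residuals

We now measure how much weight can be gained through a piece once its block has been removed from $S$. Put $g^0_p=0$ for every piece $p$, and define

$$s^i_a=w(a)-\sum_{p:\,a(p)=a}g^i_p,\qquad h^i_p=s^i_{a(p)}+g^i_p,\qquad g^{i+1}_p=\max_{R\ni p}\big(F(R)-h^i(R\setminus\{p\})\big),$$

where $R$ ranges over the sets of pieces of $o(p)$. All these numbers are integers. Taking $R=\{p\}$ shows that $g^1_p\ge0$. Moreover, $h^i_p$ is a nonincreasing function of the vector $g^i$. By induction, $g^i_p$ is nondecreasing in $i$.

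We construct two exchanges for each $p$ and $i$:

- $W^i_p$ has value $g^i_p$. Its overload is at most $1$ at $p$ and at most $0$ elsewhere.
- $V^i_p$ has value $-h^i_p$. Its overload is at most $-1$ at $p$ and at most $0$ elsewhere.

The exchange $W^0_p$ is empty. The exchange $V^i_p$ is one copy of $a(p)$ plus the exchanges $W^i_q$ for all other pieces $q$ of $a(p)$. The exchange $W^{i+1}_p$ is a set $R$ attaining the maximum above plus the exchanges $V^i_q$ for $q\in R\setminus\{p\}$. The stated properties follow by induction. Also by induction, the supports of $W^i_p$ and $V^i_p$ lie within distance $i$ and $i+1$ of $o(p)$ in $\Gamma$, respectively.

Let $i\le L^2$ and $a\in S$. One copy of $a$ plus the exchanges $W^i_p$ for all pieces $p$ of $a$ is a valid exchange. It has value $-s^i_a$ and a support of size $O(1)$, so Lemma 2 gives $s^i_a\ge0$. It follows that $\sum_pg^i_p\le w(S)\le2f(S)$. Hence some $i<L^2$ satisfies

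$$\sum_p(g^{i+1}_p-g^i_p)\le 2f(S)/L^2 .$$

Fix this $i$ and drop the superscripts. We call $g_p$ the *gain* of $p$ and $s_a$ the *residual* of $a$, and we write $s_p=s_{a(p)}$. Thus $h_p=s_p+g_p$.

A block $o\in O$ is *stable* if $g^{i+1}_p=g^i_p$ for all its pieces. At most $2f(S)/L^2$ blocks are unstable, so

$$\text{the unstable blocks contain at most }2f(S)/L\text{ duos.} \tag{2}$$

For every set $R$ of pieces of a stable block, the recursion gives

$$F(R)\le h(R)-s_p\qquad\text{for all }p\in R. \tag{3}$$

We say that $R$ is *tight at* $p\in R$ if equality holds. In that case $p$ has the largest residual in $R$. By the recursion, every piece of a stable block has a set that is tight at it. Two pieces are *linked* if some set is tight at both. Linked pieces have equal residuals.

**Lemma 3.** *On the pieces of a stable block, being linked is an equivalence relation, and each class $C$ has a set $R_C$ that is tight at all its members. Moreover, the set $Z$ of pieces of residual $0$ satisfies $F(Z)=g(Z)$.*

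*Proof.* Suppose that $R$ and $R'$ are tight at $p$. By (1), and by (3) applied to $R\cap R'$, the set $R\cup R'$ is tight at $p$. It is then tight at each of its pieces of residual $s_p$. This proves transitivity, and we can take for $R_C$ the union of all sets tight at one member of $C$.

By (3), every set satisfies $F(R)\le h(R)$. By (1), the sets that attain equality are closed under union. A set that is tight at a piece of $Z$ attains equality and is contained in $Z$. Hence $F(Z)=h(Z)=g(Z)$. □

### 3.3 Counting Links

The next lemma is a variant of [10, Lemma 3.8]. Multigraphs may have loops.

**Lemma 4.** *Let $H$ be a multigraph with $\nu\le n$ vertices and more than $(1+1/L)\nu$ edges. Suppose that a symmetric relation of closeness is given on its edges, each edge being close to $O(1)$ edges. Then $H$ has a subgraph with more edges than vertices, whose edges can be labeled by integers so that:*

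- *$O(\log n)$ labels are used, each of them $O(1)$ times;*
- *the labels of close edges differ by $O(1)$.*

*Proof.* Take a minimal subgraph whose number of edges exceeds $1+1/L$ times its number of vertices. It has no vertex of degree at most 1, no component that is a cycle, and no path of $L$ vertices of degree 2, since each of these could be deleted. Suppress its vertices of degree 2. The resulting multigraph has minimum degree at least 3, and each of its edges represents at most $L$ original edges. Call two of its edges close if they represent close edges. Each edge is then close to at most $\gamma=O(1)$ edges, and it suffices to treat this multigraph.

Choose an integer $\Delta\ge1$ with $6\gamma(4/5)^{\Delta-1}\le1/24$. We grow a tree from a root, which forms layer 0. In round $j=0,1,\dots$, examine one by one the edges incident to layer $j$ that have not yet been selected. Skip an edge if it is close to an edge selected in a round numbered at most $j-\Delta$. Otherwise select it and give it label $j$. If it leads to a new vertex, it becomes a tree edge and that vertex joins layer $j+1$. If not, it is an *extra* edge. Stop as soon as two extra edges have been selected.

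Let $v_j$ be the size of layer $j$. For a completed round $j$, let $b_j$ be the number of edges skipped in it, and let $e_j$ be the number of ends of the first extra edge that lie in layer $j$. Then $\sum_j e_j\le2$. Counting ends of edges gives

$$v_1\ge3-e_0,\qquad v_{j+1}\ge2v_j-e_j-2b_j\quad(j\ge1).$$

We show by induction that $v_{j+1}\ge\frac54v_j$ for $j\ge1$. First, $e_j\le2-e_0\le\frac23v_1\le\frac23v_j$. Second, $b_j=0$ if $j<\Delta$, and otherwise

$$b_j\le\gamma(1+v_1+\dots+v_{j-\Delta+1})\le6\gamma\, v_{j-\Delta+1}\le v_j/24 .$$

These two bounds give the claim.

The process therefore finds two extra edges within $O(\log n)$ rounds. Take these edges together with the tree paths from their ends to the root. This subgraph has one more edge than it has vertices, and it uses each label at most six times. The labels of close edges differ by less than $\Delta$. □

For a set $U$ of pieces of stable blocks, let $\operatorname{rk}(U)$ be $|U|$ minus the number of classes that meet $U$. If $U$ contains $j$ linked pairs that form no cycle, then $\operatorname{rk}(U)\ge j$.

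**Lemma 5.** *Suppose that all pieces of $U$ have the same residual $s\ge1$, and that they belong to $\nu$ blocks of $S$. Then $\operatorname{rk}(U)\le(1+1/L)\nu$.*

*Proof.* Build a multigraph $H$ on these $\nu$ blocks. For each class $C$, list the pieces of $C\cap U$ in any order. For any two consecutive pieces $p,q$ of the list, add an edge $e$ between $a(p)$ and $a(q)$, and put $o(e)=o(p)$. Then $H$ has $\operatorname{rk}(U)$ edges.

Let $\rho=L^2+1$. Call $e$ and $e'$ close if $o(e)$ and $o(e')$ are within distance $2\rho+1$ in $\Gamma$. Each edge is close to $O(1)$ edges. If the statement fails, Lemma 4 gives a labeled subgraph $H'$ with more edges than vertices.

For each class $C$ that contributes an edge to $H'$, let $U_C$ be the set of pieces that define its edges in $H'$. There are at most $|U_C|-1$ such edges. Add up the following:

- one copy of each vertex of $H'$;
- for each such class $C$, the set $R_C$ and the exchanges $V_q$ for $q\in R_C\setminus U_C$;
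- the exchange $W_p$ for each piece $p$ of a vertex of $H'$ that lies in no set $U_C$.

The sets $U_C$ are disjoint, so the resulting exchange is valid. A class $C$ contributes $h(U_C)-s=g(U_C)+s(|U_C|-1)$ to its value. The total value is therefore $s$ times the difference between $\sum_C(|U_C|-1)$ and the number of vertices of $H'$, which is positive. Lemma 2 gives an improving packing $Y$.

Each $y\in Y$ lies in a block of $O$ within distance $\rho$ of $o(e)$ for some edge $e$ of $H'$. Give $y$ the label of such an edge. Each label is given $O(1)$ times, so $|Y|=O(\log n)$. If two blocks of $Y$ meet the same block of $S$, their edges are close, and their labels differ by $O(1)$.

Order $Y$ by labels. Every block of $Q_j$ meets a block of $Y$ whose label is within $O(1)$ of that of $y_j$. Hence $|Q_j|=O(1)$. For $D$ large enough $Y$ is narrow, a contradiction. □

## 4 Analysis of the Approximation Ratio

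We first treat the blocks of $S$ of residual 0. Every other block $a$ then receives a budget of $32|a|$. Up to a small error, these budgets will pay 18 for each remaining duo of the stable blocks.

### 4.1 Blocks of Residual Zero

In a stable block, call the duos of $X(Z)$ *free*, where $Z$ is as in Lemma 3.

**Lemma 6.** *The total number of free duos is at most $\frac74\sum_{a:\,s_a=0}|a|$.*

*Proof.* Consider the maximal runs of free duos. Twice the number of free duos equals the total weight of these runs plus their number. By Lemma 3, their total weight is at most $\sum_{a:\,s_a=0}w(a)$.

A side of a block of size $t$ intersects at most $t+2$ consecutive duos of its string. Distinct runs occupy disjoint positions, so the side intersects at most $(t+3)/2$ runs, and the block meets at most $t+3$ runs. We use this bound for the blocks of size $t\ge4$.

In a stable block, the runs met by no such block lie in $X(Z')$, where $Z'$ is the set of pieces $p\in Z$ with $|a(p)|\le3$. By (3), their number is at most $F(Z')\le g(Z')$.

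Altogether, a block of residual 0 and size $t$ accounts for at most $2t-1$ free duos if $t\le3$, and for at most $(3t+2)/2$ if $t\ge4$. Both bounds are at most $7t/4$. □

A *segment* is a maximal run of non-free duos in a stable block. A piece of positive residual in that block touches an interval of duos, none of which is free. It therefore belongs to exactly one segment. **From now on we consider only pieces of positive residual.** Every duo of a segment is touched by one of them.

For a set $R$ of pieces of a segment $J$, let $F_J(R)$ be the value of $\varphi$ on the duos of $J$ touched by no piece of $J$ outside $R$. We have $F(R\cup Z)\ge F_J(R)+F(Z)$. Hence (3) and Lemma 3 give

$$F_J(R)\le h(R)-s_r\qquad\text{for all }r\in R. \tag{4}$$

We call $r$ the *root* of this inequality. If equality holds, then $R\cup Z$ is tight at $r$. In that case no piece of $R$ has a residual larger than $s_r$, and those of residual $s_r$ are linked.

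### 4.2 Payments

Let $m_p$ be the number of duos touched by $p$. The piece $p$ is *outer* if it contains the first or the last position of its side of $o(p)$, and *inner* otherwise. An inner piece is a whole side of $a(p)$, and it has $m_p=|a(p)|+2$.

An inner piece pays

$$\operatorname{pay}(p)=7h_p+2m_p+2g_p+\begin{cases}1&\text{if }|a(p)|=1,\\3&\text{otherwise.}\end{cases}$$

An outer piece pays $\operatorname{pay}(p)=9m_p+7g_p+c_p$, where $c_p$ is given by the following table.

| | $m_p=1$ | $m_p\ge2$ |
|---|---|---|
| $s_p=1$ | $-2$ if $g_p=0$, otherwise $2$ | $-2$ if $m_p=2$ and $g_p\ge2$, otherwise $-4$ |
| $s_p=2$ | $2$ | $-1$ |
| $s_p=3$ | $3$ | $2$ |
| $s_p\ge4$ | $4$ | $4$ |

All payments are positive. A piece is *light* if $s_p=m_p=1$ and $g_p=0$.

Each block $a$ also keeps a reserve $\operatorname{res}(a)$, which will pay for links. The reserve is 4 if $a$ has a light piece, 1 if $s_a=2$, and 0 otherwise.

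**Lemma 7.** *If $s_a\ge1$, then $\operatorname{res}(a)$ and the payments of the pieces of $a$ sum to at most $32|a|$.*

*Proof.* Write $t=|a|$ and $s=s_a$. The gains of the pieces of $a$ sum to $G=2t-1-s$. Define the *excess* of a side of $a$ as

$$e=\sum_p(\operatorname{pay}(p)-7g_p)-9(t+1),$$

where $p$ ranges over the pieces on that side. Since $32t=7G+18(t+1)+7s-11$, we must show that the two excesses satisfy

$$e+e'+\operatorname{res}(a)\le7s-11. \tag{5}$$

Consider a side with no inner piece and with $j\ge0$ outer pieces. A piece that contains exactly one extremity of its side of $o(p)$ has $m_p$ positions. It contains an extremity of the side of $a$, so there are at most two such pieces. Every other outer piece has $m_p+1$ positions. Hence $\sum m_p\le t+1-\max\{0,j-2\}$.

Call the side *full* if $\sum m_p=t+1$. A full side has $j\le2$ and $e=\sum c_p$. Otherwise call the side *partial*. A partial side satisfies

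$$e\le\sum c_p-9\max\{1,j-2\}. \tag{6}$$

If $t=1$, then $s=1$ and $G=0$. An inner or full side has $e=-4$, and a partial side has $e\le-9$. This gives (5).

Now let $t\ge2$. A side that is an inner piece $p$ has

$$e=7s-7t-2+2g_p\le\tfrac12(7s-11)-\tfrac32G .$$

By (6), a partial side has $e\le-3,\,-3,\,0,\,3$ for $s=1$, $s=2$, $s=3$, $s\ge4$, respectively. It has $e\le-7$ if it contains a light piece.

A full side contains a piece with $m_p\ge2$, so it has $e\le1,\,5,\,8$ for $s=2$, $s=3$, $s\ge4$, respectively. Since $G\ge1$ when $s=2$, these bounds prove (5) for all $s\ge2$.

Finally let $s=1$. Then $G\ge2$, and an inner side has $e\le-5$.

Suppose first that $t=2$ and that some piece has $m_p=g_p=2$. All other gains are then 0. Every outer piece has $c_p\le-2$, and $c_p=-4$ if $m_p=3$. Both sides therefore have $e\le-4$, and (5) holds.

Otherwise, every outer piece with $m_p\ge t$ has $c_p=-4$. A full side then has $e\le-2$, and $e\le-6$ if it contains a light piece. The same two bounds hold for inner and partial sides, and (5) follows. □

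For a segment $J$, let $\operatorname{pay}(J)$ be the total payment of its pieces, and let

$$\operatorname{bonus}(J)=4\operatorname{rk}(\text{light pieces of }J)+\operatorname{rk}(\text{pieces of }J\text{ of residual }2).$$

**Lemma 8.** *Every segment $J$ with $\ell$ duos satisfies $18\ell\le\operatorname{pay}(J)+\operatorname{bonus}(J)$.*

The proof occupies the next two subsections. In both, we split the outer pieces of $J$ into two *ends*. One end consists of the pieces that contain the first position of their side of the block of $O$, and these touch prefixes of $J$. The other end consists of the remaining outer pieces, and these touch suffixes of $J$. An end has at most two pieces, one in each string.

In a nonempty end, $p$ denotes the *main* piece, which is one that touches the most duos. The *secondary* piece, if there is one, is denoted by $q$. We break ties so that a light piece is main only if all pieces of the end are light. If $q$ is absent, the numbers indexed by $q$ are 0.

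### 4.3 Segments with an Inner Piece

Suppose that the set $I$ of inner pieces of $J$ is nonempty. We combine three bounds on $2\ell$.

A duo is *private* to a piece if no other piece touches it. By (4), a piece $v$ has at most $g_v$ private duos, and a secondary piece has none. Counting incidences between pieces and duos gives the first bound:

$$2\ell\le\sum_v m_v+\sum_{v\text{ not secondary}}g_v. \tag{7}$$

*Inequality (7) is strict if some inner piece $v$ has $|a(v)|=1$.* This is clear if some duo is touched by three pieces, so suppose that none is. We have $s_v=1$, $g_v=0$ and $m_v=3$, so the middle duo of $v$ is touched by another piece $v'$. A piece that touches only one duo touches the first or the last duo of its block. Hence $v'$ shares two consecutive duos with $v$. No third piece touches these duos, so $v'$ is not secondary. If $v'$ has $P$ private duos, then (4) with root $v'$ gives

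$$P+3\le F_J(\{v,v'\})\le g_{v'}+1 .$$

Thus $P<g_{v'}$, and (7) is strict.

For an outer piece $v$, put $\kappa_v=\min\{h_v,2m_v\}$ and $\delta_v=2m_v-\kappa_v$. Notice that

$$g_v+\delta_v\ge2m_v-s_v. \tag{8}$$

For a nonempty end $E$, define

$$\alpha(E)=\min\{2m_p,\ \kappa_p+\kappa_q\},\qquad
\beta(E)=\begin{cases}2+g_p+g_q&\text{if $q$ exists, $s_p=1$ and $m_p\ge2$,}\\ 1+g_p+\kappa_q&\text{otherwise.}\end{cases}$$

For an empty end, let $\alpha=\beta=0$. We claim that the two ends $E,E'$, taken in either order, satisfy

$$2\ell\le h(I)+\beta(E)+\alpha(E'). \tag{9}$$

To see this, apply (4) to the set $R$ made of $I$ and of the outer pieces kept by the following rules.

- In $E'$, omit both pieces if $2m_p<\kappa_p+\kappa_q$. Otherwise omit exactly the pieces $v$ with $h_v>2m_v$.
- In $E$, in the first case of the definition of $\beta$, keep both pieces and take $q$ as the root. In the second case, keep $p$ as the root, and omit $q$ exactly when $h_q>2m_q$.
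- If $E$ is empty, take any inner piece as the root.

The omitted pieces touch a prefix and a suffix of $J$. If they touch $j$ duos in total, then $F_J(R)\ge2(\ell-j)-1$, and (9) follows. Equality in (9) forces equality in this instance of (4).

Define the *deficit* of a nonempty end as

$$d(E)=\tfrac72\big(\alpha(E)+\beta(E)\big)+2(m_p+g_p+m_q)-\operatorname{pay}(E),$$

and let $d(\emptyset)=0$. Let $\chi(E)=1$ if (9), written with $\beta(E)$, is strict, and let $\chi(E)=0$ otherwise.

Add twice (7) to $7/2$ times each of the two inequalities (9). The inner pieces appear in the sum with the total $\sum_{v\in I}(7h_v+2m_v+2g_v)$. Either they pay at least 3 more than this total, or they pay at least 1 more and (7) is strict. In both cases,

$$18\ell-\operatorname{pay}(J)\le\sum_{E}\Big(d(E)-\tfrac32-\tfrac72\chi(E)\Big), \tag{10}$$

where the sum is over the two ends. Using (8), we now show that $d(E)\le3/2$, with three exceptions.

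**One piece.** Here $d(E)=\frac72-c_p-\frac32g_p-\frac72\delta_p$.

- If $c_p\ge2$, then $d(E)\le3/2$.
- If $s_p=2$ and $m_p\ge2$, then $g_p+\delta_p\ge2$, so $d(E)\le3/2$.
- If $s_p=1$ and $m_p\ge3$, then $g_p+\delta_p\ge5$, so $d(E)\le0$.
- If $s_p=1$ and $m_p=2$, then $g_p+\delta_p\ge3$, and $c_p=-2$ or $\delta_p\ge2$. So $d(E)\le1$.
- If $p$ is light, then $d(E)=2$. This is the first exception.

**Two pieces, with $s_p=1$ and $m_p\ge2$.** Put $\delta=\max\{0,\delta_p-\kappa_q\}$, so that $\alpha(E)=2m_p-\delta$. Then

$$d(E)=7-c_p-\tfrac32g_p-\tfrac72\delta-\big(7m_q+c_q+\tfrac72g_q\big).$$

- If $m_q\ge2$, the bracket is at least 10, so $d(E)\le1$.
- If $m_q=1$ and $q$ is not light, the bracket is at least 9 and $g_p+\delta\ge1$. So $d(E)\le1/2$.
- If $q$ is light, the bracket is 5 and $g_p+\delta\ge2m_p-2$. For $m_p\ge3$ this gives $d(E)\le0$. For $m_p=2$ we have $c_p=-2$ or $\delta\ge1$, so $d(E)\le1$.

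**Two pieces, remaining cases.** With the same $\delta$,

$$d(E)=\tfrac72-c_p-\tfrac32g_p-\tfrac72\delta-z,\qquad\text{where } z=c_q+7g_q+\tfrac72\delta_q .$$

We have $z=3/2$ if $q$ is light, $z=2$ if $(s_q,m_q,g_q)=(2,1,0)$, and $z\ge3$ otherwise.

- If $c_p\ge2$, then $d(E)\le0$.
- If $p$ is light, then so is $q$, and $d(E)=4$. This is the second exception.
- Otherwise $s_p=2$ and $m_p\ge2$. If $g_p\ge1$ or $z\ge3$, then $d(E)\le3/2$. If $g_p=0$ and $q$ is light, then $\delta\ge1$ and $d(E)<0$. In the remaining case $(s_q,m_q,g_q)=(2,1,0)$ and $d(E)\le5/2$. This is the third exception.

A term of (10) can thus be positive only for an exceptional end with $\chi(E)=0$. In the second and third exceptions, both $p$ and $q$ then belong to a set that attains equality in (4) with root $p$, so they are linked. This link contributes 4 and 1 to the bonus, respectively, which covers the term.

In the first exception the term is $1/2$. If both ends give this term, their two light pieces are linked in the same way, and the bonus covers both. In all cases $18\ell-\operatorname{pay}(J)-\operatorname{bonus}(J)\le1/2$. The left-hand side is an integer, so Lemma 8 holds for $J$.

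### 4.4 Segments without Inner Pieces

Let $E$ and $E'$ be the two ends, and use primes for all quantities attached to $E'$. We take $m_p=0$ for an empty end. The two main pieces together touch all duos of $J$. Let $x$ be the number of duos touched by both, and put $u=m_p-x$ and $u'=m_{p'}-x$. Then $\ell=u+x+u'$.

Define the *surplus* of $E$ as $\sigma=\operatorname{pay}(E)-18u-9x$. We must prove that

$$\sigma+\sigma'+\operatorname{bonus}(J)\ge0 .$$

An empty end has surplus 0. For a nonempty end,

$$\sigma=7g(E)+c_p+c_q+9(m_q-u). \tag{11}$$

Let $\mu=\min\{s_p,s_q\}$, which is 0 if $q$ is absent, and let

$$\lambda=g(E)+\mu-2u+1 .$$

If $u\ge1$, apply (4) to $E$ with a root of largest residual. It gives $\lambda\ge0$, and $\lambda=0$ means that equality holds in (4). If $u=0$, then $\lambda\ge1$.

When $m_q\le u$, the main piece has $P=u-m_q$ private duos, which are consecutive, and (11) becomes

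$$\sigma=c_p+c_q+7(\lambda-\mu-1)+14m_q+5P. \tag{12}$$

**Ends of negative surplus.** Suppose that $\sigma<0$. Since $c_p+c_q\ge-8$, (11) gives $m_q\le u$. We distinguish cases according to $\mu$.

- *$\mu\ge3$.* By (4), $g_p\ge2P-1$, so $7g_p-9P\ge-2$. Then (11) gives $\sigma\ge2$, a contradiction.
- *$\mu=2$.* By (12), $m_q=1$, so $c_p+c_q\ge1$. By (11), $P\ge1$. Now (12) forces $\lambda=0$, $s_p=s_q=2$ and $\sigma=-1$. The two pieces are linked, and this link compensates $\sigma$.
- *$\mu=1$.* By (12), $m_q=1$, $\lambda=0$ and $P\le1$, so $g(E)=2P$.
  - If $P=1$, then $c_p=-4$ and $q$ is light. Hence $g_p=2$, $m_p\ge3$, $x\ge1$ and $\sigma=-1$.
  - If $P=0$ and $x=0$, then both pieces are light and $\sigma=-4$. They are linked, and this link compensates $\sigma$.
  - If $P=0$ and $x\ge1$, then $(s_p,s_q)$ is $(1,1)$, $(2,1)$, $(1,2)$ or $(1,3)$. The surplus is $-6$, $-3$, $-2$ or $-1$, respectively.
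- *$\mu=0$.* Here $\sigma=c_p+7(\lambda-1)+5u$. If $u=0$, then $g_p=0$ and $\sigma=c_p$. If $u\ge1$, then $\lambda=0$, and there are two possibilities. Either $u=1$, $m_p\ge2$ and $s_p\le2$, or $u=2$, $m_p\ge3$ and $s_p=1$.

If each end has nonnegative surplus or is compensated by a link between its own pieces, we are done. Otherwise $x\ge1$, and by symmetry we may assume that $E$ has one of the following types. The last column is explained below.

| Type | Description of $E$ | $\sigma$ | $\theta$ |
|---|---|---|---|
| (a) | one light piece, $u=0$, $x=1$ | $-2$ | $1$ |
| (b) | one piece, $u=g_p=0$, $x\ge2$, $s_p=1$ | $-4$ | $2x-1$ |
| (c) | one piece, $u=g_p=0$, $x\ge2$, $s_p=2$ | $-1$ | $2x-2$ |
| (d) | $u\ge1$, $\lambda=0$, all residuals equal to 1 | $\ge-6$ | $2x$ |
| (e) | $u=1$, $\lambda=0$, $s_p=2$, $q$ absent or light | $-3$ | $2x-1$ |
| (f) | $u=m_q=1$, $g(E)=0$, $s_p=1$, $s_q\in\{2,3\}$ | $\ge-2$ | $2x-1$ |

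In types (a)–(e), let $R=E$ and $j=u+x$. In type (f), let $R=\{p\}$ and $j=x$. The last column gives $\theta=2j-h(R)\ge1$.

We have $F_J(R\cup E')\ge2(j+u')-1$. If $m_{q'}\le u'$, we also have $F_J(R\cup\{p'\})\ge2(j+P')-1$. Apply (4) to the first set with a root of largest residual in $E'$, and to the second with root $p'$. We obtain

$$\lambda'\ge\theta, \tag{13}$$

$$g_{p'}\ge2P'+\theta-1\qquad\text{if }m_{q'}\le u'. \tag{14}$$

Equality in either of them implies equality in the corresponding instance of (4). We shall use three facts.

1. It always suffices to show $\sigma'\ge6$. If $\theta=2$ and $x\ge2$, then $E$ has type (c), and $\sigma'\ge1$ suffices.
2. If $\theta=1$, then $x=1$ and $E$ has type (a), (e) or (f). It then suffices that $\sigma'+\operatorname{bonus}(J)$ be at least 3 in type (e), and at least 2 in types (a) and (f).
3. If $\lambda'=\theta=1$ and all residuals in $E'$ equal 1, then $E$ has type (a), and its light piece is linked to the pieces of $E'$.

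The first two facts are read from the table. For the third, equality in (13) excludes type (e), where $s_p=2$, and it gives the links. In type (f), inequality (4) for $E\cup E'$ with root $q$ reads $2(u'+2)-1\le1+h(E')$. This is impossible, because $h(E')=g(E')+\mu'+1=2u'+1$.

**Case 1: $E'$ has one piece.** Here $\sigma'=c_{p'}+7(\lambda'-1)+5u'$, with $\lambda'\ge1$. This is at least 6 unless $(\lambda',u')$ is $(1,1)$, $(2,0)$ or $(1,0)$.

- For $(1,1)$ we have $\theta=x=1$ and $m_{p'}=g_{p'}=2$. So $c_{p'}\ge-2$ and $\sigma'\ge3$.
- For $(2,0)$ we have $g_{p'}=1$. If $x=1$, then $\sigma'\ge9$. If $x\ge2$, then $\theta=2$ and $\sigma'\ge3$.
- For $(1,0)$ we have $\theta=x=m_{p'}=1$, $g_{p'}=0$ and $\sigma'=c_{p'}$. If $s_{p'}\ge3$, then $\sigma'\ge3$. If $s_{p'}=2$, then $\sigma'=2$, and in type (e) equality in (13) links $p$ to $p'$, which gives the missing unit. If $s_{p'}=1$, then $p'$ is light, and fact 3 gives $\sigma+\sigma'+\operatorname{bonus}(J)\ge-2-2+4=0$.

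**Case 2: $E'$ has two pieces, $m_{q'}\le u'$ and $\mu'=1$.** By (12), $\sigma'\ge6$ unless $\lambda'=m_{q'}=1$ and $P'=0$. In that case $\theta=1$ and $\sigma'=7+c_{p'}+c_{q'}$. This is at least 3 unless $c_{p'}=-4$ and $q'$ is light. Then $\sigma'=1$, and fact 3 gives a bonus of at least 4.

**Case 3: $E'$ has two pieces, $m_{q'}\le u'$ and $\mu'\ge2$.** If $\mu'=2$ and $m_{q'}\ge2$, then (12) gives $\sigma'\ge12$. Otherwise $c_{p'}+c_{q'}\ge1$.

If $g(E')\ge1$, then (14) gives $7g(E')-9P'\ge5$, so $\sigma'\ge6$ by (11).

If $g(E')=0$, then (14) gives $P'=0$ and $\theta=1$. Now $\sigma'=c_{p'}+c_{q'}$ is at least 3 unless $s_{p'}=2$, $m_{q'}=1$ and $s_{q'}\in\{2,3\}$. In that case both (13) and (14) are equalities. If $s_{q'}=3$, then $\sigma'=2$. If $s_{q'}=2$, then $\sigma'=1$, and the link between $p'$ and $q'$ adds 1. In type (e), the link between $p$ and $p'$ adds one more unit, as required.

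**Case 4: $E'$ has two pieces and $m_{q'}>u'$.** By (11), $\sigma'\ge7$ unless $g(E')=0$, $m_{q'}=u'+1$ and $\mu'=1$. In that case (13) reads $2-2u'\ge\theta$. So $u'=0$, $m_{q'}=1$, $\theta\le2$ and $\sigma'=9+c_{p'}+c_{q'}\ge3$.

This suffices unless $\theta=2$ and $x=1$. Then $m_{p'}=1$, so $\sigma'\ge9$ unless both pieces are light. If both are light, then $\sigma'=5$, and equality in (13) links them, which adds 4.

This completes the proof of Lemma 8. □

### 4.5 Proof of Proposition 1

Let $U_1$ be the set of light pieces of stable blocks, and let $U_2$ be the set of their pieces of residual 2. Distinct segments have disjoint sets of pieces. Hence, by Lemma 5,

$$\sum_J\operatorname{bonus}(J)\le4\operatorname{rk}(U_1)+\operatorname{rk}(U_2)\le\Big(1+\frac1L\Big)\sum_{a:\,s_a\ge1}\operatorname{res}(a).$$

Every reserve is at most 4. By Lemmas 7 and 8, the segments therefore contain at most

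$$\frac1{18}\sum_{a:\,s_a\ge1}\Big(32|a|+\frac4L\Big)\le\Big(\frac{16}9+\frac1L\Big)\sum_{a:\,s_a\ge1}|a|$$

duos. Every other duo of $O$ is free or lies in an unstable block. Lemma 6 and (2) now give $f(O)\le(16/9+3/L)f(S)$. By Remark 1,

$$\mathrm{OPT}\le\Big(1+\frac1L\Big)\Big(\frac{16}9+\frac3L\Big)f(S)\le\Big(\frac{16}9+\frac8L\Big)f(S)\le\Big(\frac{16}9+\varepsilon\Big)f(S).$$

The returned mapping preserves at least $f(S)$ duos, and the running time was bounded in Subsection 2.2. □

In MAX CONSECUTIVE BIPARTITE MATCHING [4,11], the input is an arbitrary bipartite graph whose two sides are numbered $1,\dots,n-1$. The goal is a largest matching in which any two edges $(i,j)$ and $(i',j')$ satisfy $i'=i+1$ if and only if $j'=j+1$.

Define a block of size $t$ as a sequence of edges $(i,j),\dots,(i+t-1,j+t-1)$, with sides $[i,i+t]$ and $[j,j+t]$. The feasible matchings are then exactly the unions of packings. Our analysis of packings used only the fact that a run inside a block is again a block, which still holds. We obtain the following.

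**Corollary 1.** *For every fixed $\varepsilon>0$,* MAX CONSECUTIVE BIPARTITE MATCHING *is approximable within ratio $16/9+\varepsilon$ in deterministic polynomial time.*
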